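\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Self-Cross Clustering Attains the Oracle Error Exponent\\ in General Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a roughly correct community partition can be refined on the same network that produced it, until its error exponent is that of an oracle who knows the labels of all other nodes. The initial partition may depend on the data in any way. The edge distributions are arbitrary, and the communities may be polynomially many and of very different sizes. In the same generality, $V$-fold cross clustering loses at least a fraction $1/V$ of the exponent, even when its initial labels are perfect. This answers a question of Lei and Zhu on refinement without sample splitting. For a fixed number of communities of linear size we also construct the initial partition. The optimal exponent and the exact recovery threshold are then attained in polynomial time for every sequence of unknown connectivity matrices.
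\end{abstract}

\section{Introduction}
In the stochastic block model \citep{HLL}, each node of a network belongs to a hidden community, and the distribution of an edge is determined by the communities of its endpoints. Most of the accurate methods for recovering the communities work in two stages. A global algorithm finds a rough partition, and then each node is relabeled according to its edges into the estimated communities.

The second stage is hard to analyze because the rough partition depends on the edges that are used to correct it. \citet{LZ} removed the dependence by splitting the nodes, and obtained a refinement that accepts any accurate initial algorithm. They observed that \emph{self-cross clustering}, which does not split, made fewer errors on real data than its $V$-fold counterpart, and they asked for a guarantee for it. They also raised the cases of many communities and of unbalanced sizes. Behind these questions is a general one, called local-to-global amplification by \citet{Abbe}. Once a rough partition is available, is the remaining problem as easy as classifying one node when all other labels are known?

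In this paper we answer this question at the level of error exponents, with no structural assumption on the edge distributions. A single pass of self-cross clustering can fail. We prove that an iterated version, which compares labels robustly and stays anchored to the initial partition, has the oracle's exponent from \emph{every} sufficiently accurate start. The accuracy needed is a constant fraction of each community, and does not depend on the model. We also prove that $V$-fold splitting has a strictly worse exponent. Finally, we treat unknown parameters, and remove the need for an initial algorithm when there are boundedly many communities of linear size.

Optimal refinement has been studied extensively. One line of work creates independence by withholding edges or nodes from the initial algorithm \citep{ABH,AS,MNS,GMZZ,XJL,ZL,ADL}. Another iterates on the full data \citep{YP,CKST,ZZ,WLZS,GZ,APY}. Most recently, \citet{LWY} analyzed variational EM in general block models from a prescribed spectral initializer, and \citet{Zhou} analyzed likelihood refinement from partitions whose error rate is of the order of the inverse degree. To our knowledge, the existing guarantees of optimality restrict the connectivity. Typically it has a within-versus-between form, or its entries share a common scale and the number of communities is bounded or grows slowly. The proofs bound the error by an explicit divergence. We instead compare the algorithm directly with the Bayes risk of the oracle, which we never need to compute.

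Several ingredients come from elsewhere. Clipped likelihood ratios are due to \citet{Huber}, and their use with Hellinger loss follows the ideas of \citet{BBS}. Contraction of a separation-weighted loss, uniformly over labelings, is the strategy of \citet{GZ}. Capacity constraints on label updates appear in \citet{WLZS}. Our way of resolving inconsistent pairwise comparisons is the maximal lottery of \citet{Fishburn}. Grothendieck's inequality was brought to sparse block models by \citet{GV}.

\section{Background}\label{sec:background}
The labels $g_1,\dots,g_n$ are drawn independently from a distribution $\pi$ on $[K]$, where $K\ge2$. Let $s=n\pi_{\min}$ be the smallest expected community size. A \emph{table} is a symmetric $K\times K$ array $P=(P_{ab})$ of probability distributions, with densities $p_{ab}$ relative to a common measure. Given $g$, the edges $A_{uv}=A_{vu}$, $u<v$, are independent with distributions $P_{g_ug_v}$. The usual model has $P_{ab}=\mathrm{Bernoulli}(B_{ab})$. Weighted, labeled, censored and multilayer networks are other cases. All of $K$, $\pi$ and $P$ may depend on $n$.

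Given $g_v=a$, the pairs $(g_u,A_{uv})$, $u\ne v$, are independent with density $q_a(k,y)=\pi_kp_{ak}(y)$. Let $R(m)$ be the Bayes error probability for guessing $a\sim\pi$ from $m$ independent observations with density $q_a$. The \emph{oracle} applies the Bayes rule to each node, knowing the parameters and all other labels. Its expected number of errors is $N$, where
\[
N=nR(n-1),\qquad r=\max\{N/s,\;n^{-3}\},\qquad D=\log(1/r).
\]
We call $D$ the oracle exponent. The floor $n^{-3}$ matters only far inside the exact recovery regime. When $K$ and $\pi$ are fixed and $B=B_0\log n/n$, the order of $N$ is governed by the Chernoff--Hellinger divergence of \citet{AS}.

A generic refinement must overcome two obstacles.

First, one pass is not enough. Take two equally likely communities with edge probabilities $\alpha=C\log n/n$ within and $\alpha/2$ between, for a large constant $C$. Let the initial algorithm recover $g$ exactly and then flip the labels of the neighbors of node 1. With probability tending to one it makes $O(\log n)$ errors, and every other node is adjacent to $O(1)$ of them. The two edge frequencies of node 1 are exchanged, up to $o(\alpha)$, while those of all other nodes move by $o(\alpha)$. Clustering these frequencies, as in \citet{LZ}, therefore misplaces node 1.

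Second, one pass can destroy a good partition. Add a third community of linear size, joined to the first two with probability $1/2$, and give label 1 to $\epsilon n$ of its nodes. Every node of community 2 now has about $\epsilon n/2$ edges into class 1, so its likelihood ratio prefers label 1 to label 2. This happens even if the initial errors are independent of the network, so splitting does not prevent it.

We therefore iterate, and limit how far the iterates may move.

\begin{definition}[Close labelings]
Labelings $x,y\in[K]^n$ are \emph{$\epsilon$-close} if, for every $k$, each of the sets $\{v:x_v=k\ne y_v\}$ and $\{v:y_v=k\ne x_v\}$ has at most $\epsilon n\pi_k$ elements.
\end{definition}

Let $\varphi(y,z)$ be $\log(y/z)$ clipped to $[-\tau,\tau]$, with $\varphi(0,0)=0$. Algorithm 1 describes one round, using working parameters $(\tilde\pi,\tilde P)$. Algorithm 2 repeats it.

\begin{center}\fbox{\parbox{5.5in}{
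\begin{center}{\sf Algorithm 1: Anchored Cross Clustering (AnchorClust)}\end{center}
\textbf{Input:} $A$; current labeling $x$; anchor $x^0$; $\tilde\pi$, $\tilde P$; constants $\epsilon$, $\tau$.
\begin{enumerate}
\item For every node $v$ and labels $a,b$, compute the evidence for $a$ over $b$,
\[
T_v(a,b\mid x)=\log\frac{\tilde\pi_a}{\tilde\pi_b}+\sum_{u\ne v}\varphi\big(\tilde p_{ax_u}(A_{uv}),\,\tilde p_{bx_u}(A_{uv})\big).
\]
\item Call a labeling \emph{feasible} if, relative to $x^0$, at most $\lfloor2\epsilon n\tilde\pi_k\rfloor$ nodes leave class $k$ and at most that many enter it, for every $k$.
\item Output a random feasible $y$, drawn from a distribution such that
\[
\E_y\sum_vT_v(y_v,w_v\mid x)\ge0\quad\text{for every feasible }w.
\]
\end{enumerate}}}\end{center}

\begin{center}\fbox{\parbox{5.5in}{
\begin{center}{\sf Algorithm 2: Self-Cross Clustering (SelfClust)}\end{center}
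\textbf{Input:} $A$; initial labeling $x^0$; $\tilde\pi$, $\tilde P$; constants $\epsilon$, $\tau$.
\begin{enumerate}
\item For $t=1,\dots,\lceil10\log n\rceil$, let $x^t\leftarrow{\sf AnchorClust}(A,x^{t-1},x^0)$.
\item Output the last iterate as $\hat g$.
\end{enumerate}}}\end{center}

For binary edges, $T_v$ depends on $A$ only through the edge frequencies from $v$ to the current classes, which is the embedding of Lei and Zhu. If every node has a label that beats all others, and these labels are feasible, then Step 3 can simply output them.

In general Step 3 is a linear program. Represent labelings by $n\times K$ indicator matrices. The constraints in Step 2 describe a flow with integer capacities, from old classes through nodes to new classes. Their linear relaxation is therefore a polytope whose vertices are the feasible labelings. On this polytope the bilinear form $\sum_{v,a,b}Y_{va}W_{vb}T_v(a,b\mid x)$ is antisymmetric. By the minimax theorem, some $Y$ makes it nonnegative for all $W$, and linear programming finds such a $Y$. We write $Y$ as a convex combination of vertices and sample one. In running times, evaluating a density or a Hellinger distance counts as one step. Inverse polynomial numerical accuracy suffices throughout.

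\section{Main results for general block models}
\paragraph{Terminology.}
We write $\err(x)=\#\{v:x_v\ne g_v\}$, and $\err^*(x)$ for its minimum over permutations of the labels of $x$. The squared Hellinger distance is $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The separation of two labels and the loss of a labeling are
\[
H(a,b)=n\,h^2(q_a,q_b)=\sum_kn\pi_k\,h^2(P_{ak},P_{bk}),\qquad L(x)=\sum_vH(g_v,x_v).
\]

For $\delta\in(0,1)$ and $\epsilon>0$, we make two assumptions.
\begin{enumerate}
\item[(C1)] $s\ge\epsilon^{-1}\log n$.
\item[(C2)] $r\le\epsilon\,(s/n)^\delta$.
\end{enumerate}
Assumption C1 makes the community sizes concentrate. Assumption C2 says that the oracle's own errors are few compared with the smallest community. For large $n$, both hold whenever $s\ge n^\delta$ and $N\le1$. Nothing else is assumed about $P$.

\begin{theorem}[Refinement without sample splitting]\label{thm:main}
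For every $\delta\in(0,1)$ there are $\tau,\epsilon>0$, depending only on $\delta$, with the following property. Suppose C1 and C2 hold, and let $x^0$ be any labeling, depending arbitrarily on $(A,g)$. The output of \textsf{SelfClust} with $(\tilde\pi,\tilde P)=(\pi,P)$ satisfies
\[
\E\big[\err(\hat g)\,\one\{x^0\text{ is $\epsilon$-close to }g\}\big]\le s\,r^{1-\delta}.
\]
\end{theorem}

The next theorem shows that this exponent is optimal and that splitting does not reach it. Divide the nodes into $V$ equal folds, independently of the data. Suppose a procedure labels each fold without using the edges inside that fold. Even if it is given the parameters and the true labels of the other folds, its only information on $g_v$ is a sample of size $n-n/V$ from $q_{g_v}$. Its expected number of errors is therefore at least
\[
N_V=nR(n-n/V).
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\delta\in(0,1)$ and $V\ge2$, and let $\epsilon$ be small enough in terms of $\delta$ and $V$.
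\begin{enumerate}
\item[(i)] Under C1, every estimator has $\E\err\ge N$ and $\E\err^*\ge(N-n^{-9})/4$.
\item[(ii)] Under C1 and C2, if $V$ divides $n$ and $r=N/s$, then $N_V\ge s\,r^{1-1/V+\delta}$.
\item[(iii)] Along a sequence of models with $s\ge n^\delta$ and $N\ge n^\delta$, no estimator has $\PP(\hat g=g)\to1$.
\end{enumerate}
\end{theorem}

Take $\delta<1/(2V)$. Then self-cross clustering from the worst $\epsilon$-close start has a better exponent than $V$-fold cross clustering from the truth. Applying Theorem \ref{thm:main} with $\delta/6$ in place of $\delta$, and using $r\ge n^{-3}$, gives the counterpart of part (iii).

\begin{corollary}[Exact recovery]\label{cor:exact}
For every $\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds for large $n$. If $s\ge n^\delta$ and $N\le n^{-\delta}$, then any algorithm that returns a labeling $\epsilon$-close to $g$ can be turned into an exact recovery algorithm. This takes one call on the original network and polynomial additional time, and raises the failure probability by at most $n^{-\delta/2}$.
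\end{corollary}

Theorem \ref{thm:main} follows from an estimate that holds for all nearby labelings at once. Let $\mathcal N$ be the set of labelings $4\epsilon$-close to $g$. Let $\mathcal G$ be the event that each community $k$ has between $n\pi_k/3$ and $2n\pi_k/3$ odd-numbered nodes, and likewise for even-numbered nodes. Put $\Phi(w\mid x)=\sum_vT_v(w_v,g_v\mid x)$.

\begin{lemma}[Accuracy of one round]\label{lem:key}
In the setting of Theorem \ref{thm:main}, there are $\eta,C>0$ depending only on $\delta$, and a function $Z\ge0$ of $(A,g)$ with $\E[Z\one_{\mathcal G}]\le Csr^{1-\delta/2}$, such that on $\mathcal G$
\[
\Phi(w\mid x)\le-\eta L(w)+\frac\eta2L(x)+Z\qquad\text{for all }w,x\in\mathcal N.
\]
\end{lemma}

\section{Extension to unknown parameters}
For binary edges the parameters can be estimated along the way. Let $\tilde\pi$ be the class proportions of $x^0$. In each round, let $\tilde P$ be the Bernoulli table of edge frequencies between the current classes. We call this the \emph{plain} version. In the \emph{parity} version, the table used for odd nodes is computed from the edges among even nodes, and conversely. In both versions the initial algorithm sees the whole network, and every node is classified using all of its edges.

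\begin{theorem}[Unknown connectivity]\label{thm:plugin}
Suppose the edges are binary, and add the assumption $K\log n\le\epsilon sD$. Then Theorem \ref{thm:main} holds for the parity version. It also holds for the plain version if $K^2\log n\le\delta^{-1}\log s$. In both cases it suffices that $x^0$ be $\epsilon$-close to $g$ after a label permutation, if $\err$ is replaced by $\err^*$.
\end{theorem}

The plain version covers the stochastic block models of Lei and Zhu with no splitting of any kind. For exact recovery of balanced communities, the parity version allows $K$ up to a small multiple of $\sqrt n$.

When $K$ is bounded and the communities have linear size, no initial algorithm needs to be assumed.

\begin{theorem}[Optimal recovery for bounded $K$]\label{thm:full}
Fix $K$, $\pi_0,c_0>0$ and $\delta\in(0,1)$. There are $r_0>0$ and a polynomial time algorithm, whose input is $A$ and a list $\mathcal F$ of at most $n^{c_0}$ tables, such that
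\[
\E\err^*(\hat g)\le s\,r^{1-\delta}
\]
whenever $P\in\mathcal F$, $\pi_{\min}\ge\pi_0$ and $r\le r_0$. For binary edges the same holds for every symmetric $B\in[0,1]^{K\times K}$, with no list.
\end{theorem}

Here the entries of $B$ may have unrelated orders of magnitude, and $B$ may be singular. With Theorem \ref{thm:lower}, this shows that for fixed $K$ and $\pi_0$ there is no gap between polynomial time and unrestricted estimation, for consistency, for the exponent $D$, or for the exact recovery threshold $N=n^{o(1)}$.

\section{Discussion}
\paragraph{The number of rounds.}
In the two-community example of Section \ref{sec:background}, flip all labels within distance $t$ of node 1. This makes $O(\log n)^t$ errors. A label-symmetric rule that looks only to distance $t$ gives node 1 opposite labels from this start and from $g$. Hence such rules need order $\log n/\log\log n$ rounds to refine every start with $o(n)$ errors. In this example splitting saves rounds, at the price given in Theorem \ref{thm:lower}.

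\paragraph{Many communities.}
For growing $K$, our results are reductions, and the initial labeling must come from elsewhere, for example from spectral clustering \citep{LR}. Finding it may be computationally hard. Corollary \ref{cor:exact} says that nothing after it is.

\paragraph{Open problems.}
We match the oracle's exponent, but not its risk up to a constant factor, so the window $N=n^{o(1)}$ remains open. Degree corrected models with unknown node parameters are not covered. The algorithm of Theorem \ref{thm:full} enumerates candidates and is not practical. It would be useful to know whether a simple method has the same guarantee.

\section{Proof of main results}
Given $\delta$, put $\Gamma=100/\delta$. Choose $0<\eta\le1/100$, an integer $\ell\ge2$, and then $\tau\ge9$, so that
\begin{equation}\label{eq:constants}
\Big(5\eta+\frac{15}\ell+\frac{\log\ell}\tau\Big)\Gamma\le\frac\delta4 .
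\end{equation}
The constant $\epsilon$ is chosen last. Constants $C$ may depend on $\delta$ but not on $\epsilon$. By C2,
\begin{equation}\label{eq:D}
K\le n/s\le e^{D/\delta},\qquad\log(1/\epsilon)\le D\le3\log n .
\end{equation}
In particular, taking $\epsilon$ small makes both $D$ and $n$ as large as we wish. By C1 and Chernoff's bound, $\PP(\mathcal G^c)\le n^{-10}$. We also have
\begin{equation}\label{eq:H}
H(a,b)\ge D/3\qquad(a\ne b).
\end{equation}
This is clear if $H(a,b)>n$. Otherwise, the inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ gives
\[
r\ge R(n-1)/\pi_{\min}\ge\tfrac12\big(1-H(a,b)/2n\big)^{2n}\ge\tfrac12e^{-2H(a,b)} .
\]

\subsection{Proofs for general block models}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $(A,g,x^0)$, and suppose that $\mathcal G$ holds and $x^0$ is $\epsilon$-close to $g$. We use only that $\tilde\pi_k/\pi_k\in[1/2,3/2]$. This implies that $g$ is feasible and that every feasible labeling lies in $\mathcal N$. Taking $w=g$ in Step 3 gives $\E_y\Phi(y\mid x^t)\ge0$. By Lemma \ref{lem:key},
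\[
\E[L(x^{t+1})\mid x^t]\le L(x^t)/2+Z/\eta .
\]
Since $L\le2n^2$, the conditional mean of $L(\hat g)$ is at most $2Z/\eta+n^{-4}$. By \eqref{eq:H}, $\err(\hat g)\le L(\hat g)$. The expectation in the theorem is thus at most $Csr^{1-\delta/2}+n^{-4}+n\PP(\mathcal G^c)$, which is at most $sr^{1-\delta}$ for small $\epsilon$.
\end{proof}

We compare $\Phi$ with its value under the true labels and parameters. Write $T^0_v(b)$ for $T_v(b,g_v\mid g)$ computed with $(\pi,P)$, and let $S(w)=\{v:w_v\ne g_v\}$. Define
\begin{align*}
Z_0&=\sum_v\max_b\big\{T_v^0(b)+5\eta H(g_v,b)\big\}\ \ge0,\\
I(w,x,\tilde P)&=\sum_{v\in S(w)}\sum_{u\ne v}\big[\varphi(\tilde p_{w_vx_u},\tilde p_{g_vx_u})-\varphi(p_{w_vg_u},p_{g_vg_u})\big](A_{uv}),\\
\rho(w,\tilde P)&=\sum_{v\in S(w)}(\rho_{g_v}+\rho_{w_v}),\qquad\text{where }\rho_a=\sum_kn\pi_k\,h^2(\tilde P_{ak},P_{ak}).
\end{align*}

\begin{lemma}[Clipped tests are nearly as good as the oracle]\label{lem:oracle}
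$\E Z_0\le sr^{1-\delta/2}$.
\end{lemma}

\begin{lemma}[Effect of wrong labels and parameters]\label{lem:inter}
Condition on $g\in\mathcal G$. To each $x\in\mathcal N$ attach a nonrandom set $\mathcal F_x$ of at most $s^{4/\delta}$ tables. There is $Z_1\ge0$ with $\E Z_1\le2sr$ such that, for all $w,x\in\mathcal N$ and $\tilde P\in\mathcal F_x$,
\[
I(w,x,\tilde P)\le2\eta L(w)+\frac\eta8L(x)+C\rho(w,\tilde P)+Z_1 .
\]
If $S(w)$ is restricted to nodes of one parity, the same holds conditionally on the edges among nodes of the other parity.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We have $\sum_vT^0_v(w_v)\le-5\eta L(w)+Z_0$. If $\tilde\pi_k/\pi_k\in[1/2,3/2]$ for all $k$, using $\tilde\pi$ in place of $\pi$ adds at most $|S(w)|\log3\le\eta L(w)$, by \eqref{eq:H}. Lemma \ref{lem:inter} then gives
\begin{equation}\label{eq:master}
\Phi(w\mid x)\le-2\eta L(w)+\frac\eta8L(x)+C\rho(w,\tilde P)+Z_0+Z_1 .
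\end{equation}
Take $\mathcal F_x=\{P\}$, so that $\rho=0$, and apply Lemma \ref{lem:oracle}.
\end{proof}

Both lemmas rest on the following properties of $\varphi$.

\begin{lemma}\label{lem:clip}
Let $\tau\ge9$, let $p,p',q,q'$ be any densities, and take expectations under $p$. Put $\xi=\varphi(q',q)-\varphi(p',p)$ and $\Delta^2=h^2(p,q)+h^2(p',q')$. With $C$ depending only on $\tau$:
\begin{enumerate}
\item[(a)] $\E\xi^2\le C\Delta^2$ and $|\E\xi|\le C\Delta\,(\Delta+h(p,p'))$. Consequently, for all $t,\theta>0$,
\[\log\E e^{t\xi}\le\theta h^2(p,p')+C_{\tau,t,\theta}\,\Delta^2 .\]
\item[(b)] $\E\exp\big\{\tfrac12\varphi(p',p)+\tfrac\tau4\one(p'<e^{-\tau}p)\big\}\le1-h^2(p,p')/4$.
\item[(c)] $\log\E e^{\varphi(q',q)/4}\le-h^2(p,q')/16+Ch^2(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Work pointwise, with $d_1=|\sqrt q-\sqrt p|+|\sqrt{q'}-\sqrt{p'}|$ and $d_2=|\sqrt{p'}-\sqrt p|$. The function $(y,z)\mapsto\varphi(y^2,z^2)$ is bounded, homogeneous of degree zero, and Lipschitz on the unit quarter circle. Hence $\sqrt p\,|\xi|\le Cd_1$, which gives the first bound. Next we claim that
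\[
|p\xi-(q'-q)+(p'-p)|\le Cd_1(d_1+d_2).
\]
If $\sqrt p\le10(d_1+d_2)$, each of $p|\xi|$, $|q-p|$ and $|q'-p'|$ satisfies this bound. Otherwise there is no clipping on the segment from $(\sqrt{p'},\sqrt p)$ to $(\sqrt{q'},\sqrt q)$. The left side is then the absolute increment of $2p\log(y/z)-y^2+z^2$ along this segment, and the gradient there is $O(d_1+d_2)$. This proves the claim. Integrating it and applying Cauchy--Schwarz gives the second bound. The third follows because $|\xi|\le2\tau$ implies $e^{t\xi}\le1+t\xi+C_{\tau,t}\xi^2$.

(b) The event $\{p'<e^{-\tau}p\}$ has probability at most $h^2(p,p')/(1-e^{-\tau/2})^2\le2h^2(p,p')$. The integrand equals $e^{-\tau/4}$ on this event and is at most $\sqrt{p'/p}$ elsewhere. The expectation is thus at most $1-(\frac12-2e^{-\tau/4})h^2(p,p')$.

(c) Take $p'=q'$ and write $\varphi(q',q)=\varphi(q',p)+\xi$. Apply Cauchy--Schwarz, then (b), and (a) with $t=1/2$ and $\theta=1/8$.
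\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inter}]
Let $\lambda=9/\delta$ and $\Lambda=16\lambda/\eta$. By \eqref{eq:D} and \eqref{eq:H},
\begin{equation}\label{eq:entropy}
\sum_{x\in[K]^n}e^{-\lambda L(x)}\le(1+Ke^{-3D/\delta})^n\le e^{sr}.
\end{equation}
Fix $w,x,\tilde P$. The $(v,u)$ term of $I$ is the variable $\xi$ of Lemma \ref{lem:clip}, with $p=p_{g_vg_u}$ and $p'=p_{w_vg_u}$. On $\mathcal G$, the values $h^2(p,p')$ sum to at most $2L(w)$. Moreover
\[
\Delta_{vu}^2\le2\sum_{a\in\{g_v,w_v\}}\big[h^2(\tilde P_{ax_u},P_{ax_u})+h^2(P_{ax_u},P_{ag_u})\big].
\]Each class $k$ of $x$ has at most $2n\pi_k$ nodes, so the first terms contribute at most $4\rho(w,\tilde P)$ in total. Since $w\in\mathcal N$, each label $a$ occurs as $g_v$ or $w_v$ for at most $8\epsilon n\pi_a$ nodes $v\in S(w)$. Sum the second terms over $v$ first. By the symmetry of $P$, they contribute at most $16\epsilon\sum_uH(x_u,g_u)=16\epsilon L(x)$. This is where the anchor replaces any assumption on the entries of $P$.

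The terms with $u<v$ are independent, and so are those with $u>v$. Cauchy--Schwarz and Lemma \ref{lem:clip}(a), with $t=2\Lambda$ and $\theta=\Lambda\eta/2$, give
\[
\log\E e^{\Lambda I}\le\tfrac12\Lambda\eta L(w)+C\epsilon L(x)+C\rho(w,\tilde P).
\]
Let $I'=I-\eta L(w)-\eta L(x)/8-C\rho(w,\tilde P)$. For small $\epsilon$ we obtain $\E e^{\Lambda I'}\le e^{-\lambda L(w)-\lambda L(x)}$. Let $Z'$ be the maximum of $(I'-4\log s/(\delta\Lambda))_+$ over $w\ne g$, $x$ and $\tilde P\in\mathcal F_x$. By \eqref{eq:entropy},
\[
\E e^{\Lambda Z'}\le1+(e^{sr}-1)e^{sr}\le e^{2sr},
\]
and Jensen's inequality gives $\E Z'\le sr$. Finally, $\log s\le D+sr$, so for $w\ne g$
\[
4\log s/(\delta\Lambda)\le\eta(D+sr)/36\le\eta L(w)+sr .
\]
Take $Z_1=Z'+sr$, and note that $I=0$ when $w=g$. The proof uses only edges that touch $S(w)$, which gives the last assertion.
\end{proof}

We turn to the testing problem for one node. In the next two lemmas, $D$ may be any sufficiently large number with $\delta\log(n/s)\le D\le3\log n$. Let $a\sim\pi$, and given $a$ let $X_1,X_2,\dots$ be independent with density $q_a$. For a sample size $m$ and $b\ne a$, put
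\begin{gather*}
S_b=\sum_{j\le m}\varphi(q_b,q_a)(X_j),\qquad U_b=\log(\pi_b/\pi_a)+S_b+5\eta H(a,b),\\
J_b=\{j\le m:q_b(X_j)<e^{-\tau}q_a(X_j)\}.
\end{gather*}
Call $b\ne a$ \emph{tame} if $H(a,b)\le\Gamma D$ and $\tau|J_b|\le\Gamma D$.

\begin{lemma}\label{lem:tame}
For $n/2\le m\le n$,
\[
\E\sum_{b\ne a}e^{U_b/2}\le e^{2D/\delta},\qquad\E\sum_{b\ne a\text{ not tame}}e^{U_b/2}\le e^{-8D/\delta},
\]
and
\begin{equation}\label{eq:Rupper}
R(m)\le\PP\big(\text{some tame $b$ has }S_b\ge\log(\pi_a/\pi_b)\big)+e^{-8D/\delta}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:clip}(b) and $\eta\le1/100$,
\[
\E\big[e^{U_b/2+\tau|J_b|/4}\mid a\big]\le\exp\{D/(2\delta)-H(a,b)/10\}.
\]
Summing over at most $e^{D/\delta}$ labels gives the first two bounds, since $\Gamma/10=10/\delta$. For \eqref{eq:Rupper}, consider the rule that outputs the label winning all its clipped comparisons, if there is one. It errs only if some $b\ne a$ has $S_b\ge\log(\pi_a/\pi_b)$, and such a $b$ has $U_b\ge0$.
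\end{proof}

The following lemma converts near misses of the clipped tests into errors of the Bayes rule. It uses no union bound over competing labels, which is why $K$ may be large.

\begin{lemma}\label{lem:transfer}
Let $m\le n$ and $m\le m'\le m+n/\ell$, and let $\kappa_1,\dots,\kappa_K\ge0$. Let $\mathcal E$ be the event that some tame $b$ has $S_b\ge\log(\pi_a/\pi_b)-\kappa_a-5\eta\Gamma D$. Then
\[
\E[e^{-\kappa_a}\one_{\mathcal E}]\le e^{\delta D/3}\big(R(m')+n^{-10}\big).
\]
\end{lemma}

\begin{proof}
Color each index $j\le m$ independently and uniformly with one of $\ell$ colors. Let $\mathcal I$ consist of the indices of color 1, together with $m+1,\dots,m'$. Then $\PP(|\mathcal I|>3n/\ell)\le n^{-10}$. Let $\mathcal E'$ be the event that some $b\ne a$ with $H(a,b)\le\Gamma D$ has
\[
\sum_{j\le m',\,j\notin\mathcal I}\log\frac{q_b(X_j)}{q_a(X_j)}\ge\log\frac{\pi_a}{\pi_b}-\kappa_a-(5\eta+1/\ell)\Gamma D .
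\]
Fix a sample in $\mathcal E$ and a witness $b$. Let $S'\ge S_b$ be the sum of the clipped terms outside $J_b$. With probability at least $\ell^{-\Gamma D/\tau}$, all of $J_b$ has color 1. Independently, by symmetry of the colors, the other terms of color 1 sum to at most $S'/\ell$ with probability at least $1/\ell$. If both happen, the clipped terms outside $\mathcal I$ sum to at least $(1-1/\ell)S_b$, and removing the clipping can only increase them. Since $\log(\pi_a/\pi_b)\le\Gamma D$, the event $\mathcal E'$ then holds. Hence
\[
\E[e^{-\kappa_a}\one_{\mathcal E}]\le\ell^{1+\Gamma D/\tau}\,\E[e^{-\kappa_a}\one_{\mathcal E'}].
\]

Next condition on $a$, $\mathcal I$ and $(X_j)_{j\notin\mathcal I}$. Suppose that $\mathcal E'$ holds and $|\mathcal I|\le3n/\ell$, and let $b$ be the smallest witness of $\mathcal E'$. The variable $W=\prod_{j\in\mathcal I}\sqrt{q_b(X_j)/q_a(X_j)}$ has second moment at most 1, and mean $(1-H(a,b)/2n)^{|\mathcal I|}\ge e^{-3\Gamma D/\ell}$. By the Paley--Zygmund inequality, $W^2\ge e^{-7\Gamma D/\ell}$ with probability at least $e^{-7\Gamma D/\ell}$. Put $f_b=\pi_b\prod_{j\le m'}q_b(X_j)$ and $\kappa'_a=\kappa_a+(5\eta+8/\ell)\Gamma D$. Let $\mathcal E''$ be the event that $f_b\ge e^{-\kappa'_a}f_a$ for some $b\ne a$. We have shown that
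\[
\E[e^{-\kappa_a}\one_{\mathcal E'}]\le n^{-10}+e^{7\Gamma D/\ell}\,\E[e^{-\kappa_a}\one_{\mathcal E''}].
\]

Finally, $\E[e^{-\kappa'_a}\one_{\mathcal E''}]\le2R(m')$. Indeed, let $a^*$ be the Bayes decision. The event $a\ne a^*$ contributes at most $R(m')$. On $\mathcal E''\cap\{a=a^*\}$ we have $e^{-\kappa'_{a^*}}f_{a^*}\le\sum_{b\ne a^*}f_b$, and the right side integrates to $R(m')$. Combining the three bounds with \eqref{eq:constants} gives the factor $2\ell e^{\delta D/4}\le e^{\delta D/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Take $m=m'=n-1$ and $\kappa_a=0$, so that $\E Z_0=n\,\E\max_{b\ne a}(U_b)_+$. If $b$ is not tame, use $(U_b)_+\le2e^{U_b/2}$. If $U_b>\Gamma D$, use $U_b\le4e^{U_b/2-\Gamma D/4}$. If $b$ is tame and $U_b\ge0$, then $\mathcal E$ holds. Lemmas \ref{lem:tame} and \ref{lem:transfer} give
\[
\E Z_0\le3ne^{-8D/\delta}+\Gamma De^{\delta D/3}(N+n^{-9})\le sr\,(3+2\Gamma De^{\delta D/3})\le sr^{1-\delta/2}.\qedhere
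\]
\end{proof}

\subsection{Proofs of the lower bounds}
We use the inequality of \citet{Finner}: if events $E_i$ are determined by independent variables, and each variable affects at most $k$ of the events, then $\PP(\bigcap_iE_i)\le\prod_i\PP(E_i)^{1/k}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Given the other labels, the edges not touching $v$ are independent of $g_v$ and of the edges at $v$. So any rule for $g_v$ based on $A$ and the other labels errs with probability at least $R(n-1)$. This gives the first claim.

For the second, give $v$ the most common true label among the other nodes of its estimated class. Under the optimal permutation, suppose a class has $e$ wrong members. If it has at least $e+2$ correct members, this rule makes $e$ errors in it. Otherwise the class has at most $3e$ members, or is a correct singleton. On $\mathcal G$, such a singleton can be charged to a misclassified member of its community. Thus $N\le4\,\E\err^*+n\PP(\mathcal G^c)$.

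(ii) Consider $n-V$ observations, and let $\mathcal B$ be the event that some tame $b$ has
\[
S_b\ge\log(\pi_a/\pi_b)\qquad\text{and}\qquad\sum_j\varphi(q_b,q_a)(X_j)^2\le CD .
\]
By Lemma \ref{lem:clip}(a), the exponential of this sum of squares has conditional mean at most $e^{C_\tau H(a,b)}$. For large $C$, \eqref{eq:Rupper} therefore gives
\[
\pi_{\min}r=R(n-1)\le R(n-V)\le\PP(\mathcal B)+2e^{-8D/\delta},
\]
and so $\PP(\mathcal B)\ge\pi_{\min}r/2$.

Partition the observations at random into $V$ equal blocks. On $\mathcal B$, by Chebyshev's inequality, the following holds with probability at least $1/2$ when $D$ is large: deleting any one block leaves a clipped sum of at least $(1-1/V)S_b-5\eta\Gamma D$. Each of the $V$ reduced samples then lies in the event $\mathcal E$ of Lemma \ref{lem:transfer}, with $\kappa_a=V^{-1}\log(\pi_a/\pi_{\min})$. Put $\nu=V/(V-1)$ and $y_a=\pi_ae^{-\kappa_a}\PP(\mathcal E\mid a)/\pi_{\min}$. Each block belongs to $V-1$ reduced samples, so Finner's inequality gives
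\[
\PP(\mathcal B)\le2\sum_a\pi_a\PP(\mathcal E\mid a)^\nu=2\pi_{\min}\sum_ay_a^\nu\le2\pi_{\min}\Big(\sum_ay_a\Big)^\nu .
\]
Lemma \ref{lem:transfer} with $m'=n-n/V$ now yields $(r/4)^{1-1/V}\le r^{-\delta/3}(N_V/s+n^{-9})$, which implies the claim.

(iii) Suppose exact recovery is possible. Then, with probability tending to one, $g$ has posterior probability greater than $1/2$, in which case the oracle makes no error. Let $c$ be the vector of community sizes. Let $f(c',a)$ be the oracle's error probability at a node with label $a$, when the other nodes have size vector $c'$. Given $g$, the expected number of oracle errors is $N(c)=\sum_ac_af(c-e_a,a)$. Each edge affects two decisions, so Finner's inequality bounds the conditional probability of no error by $e^{-N(c)/2}$. Hence the set $\mathcal A=\{c:N(c)\le1\}$ has probability tending to one.

Let $c'\sim\mathrm{Multinomial}(n-1,\pi)$. The law of $c'+e_a$ has density $c_a/(n\pi_a)$ relative to that of $c$, and this density has second moment at most 2. So $\PP(c'+e_a\in\mathcal A)\to1$, uniformly in $a$.

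Now take $m'=n-1+\lfloor n/\ell\rfloor$ observations from $q_a$. Except with probability at most $1/n$, they include at least $(1+1/(3\ell))n\pi_k$ observations from each class $k$. With probability $1-o(1)$, the vector $c'$ lies below these counts. For each value of $c'$, apply the oracle to the first $c'_k$ observations of each class $k$, abstaining if there are too few. Take a majority vote, weighted by the law of $c'$. If the vote errs, then either the exceptional event occurs, or the oracle errs on a set of $c'$ with $c'+e_a\in\mathcal A$ and weight at least $1/3$. By Markov's inequality,
\[
R(m')\le\frac1n+3\sum_a\pi_a\E\big[f(c',a)\one\{c'+e_a\in\mathcal A\}\big]=\frac1n+\frac3n\E[N(c)\one_{\mathcal A}]\le\frac4n .
\]
Apply \eqref{eq:Rupper} and Lemma \ref{lem:transfer} with $m=n-1$, $\kappa_a=0$ and $D=\log n$. They give $N=O(n^{\delta/3})$, contradicting $N\ge n^\delta$.
\end{proof}

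\subsection{Proofs for unknown parameters}
\begin{proof}[Proof of Theorem \ref{thm:plugin}]
The specification of the algorithm is symmetric in the labels, so we may assume that $x^0$ itself is $\epsilon$-close to $g$. On $\mathcal G$ we then have $\tilde\pi_k/\pi_k\in[1/2,3/2]$. Let $\tilde P(x)$ be the table of edge frequencies of $x$, computed on all nodes or on the nodes of one parity. We show that, for all $w,x\in\mathcal N$,
\begin{equation}\label{eq:rho}
\rho(w,\tilde P(x))\le C\epsilon\,(L(w)+L(x)+Z_2),\qquad\text{where }\E[Z_2\one_{\mathcal G}]\le3sr .
\end{equation}

Fix $g\in\mathcal G$ and $x\in\mathcal N$, and identify Bernoulli laws with their means. The frequency $\tilde B_{ab}$ is an average over $n_{ab}\ge n^2\pi_a\pi_b/C$ pairs. Let $\bar B_{ab}$ be its mean. By convexity of $h^2$, and the triangle inequality through $B_{g_ux_v}$,
\[
\sum_{a\le b}n_{ab}h^2(\bar B_{ab},B_{ab})\le\sum_{u<v}h^2(B_{g_ug_v},B_{x_ux_v})\le CL(x).
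\]
The variables $G_{ab}=n_{ab}h^2(\tilde B_{ab},\bar B_{ab})$, $a\le b$, are independent. Since $h^2$ is at most the relative entropy, the Chernoff--Hoeffding bound gives $\PP(G_{ab}>t)\le2e^{-t}$. Thus $G(x)=\sum_{a\le b}(G_{ab}-20\log n)_+$ satisfies $\E e^{G(x)/2}\le(1+2n^{-20})^{K^2}$. Put $Z_2=\max_{x\in\mathcal N}\{G(x)-2\lambda L(x)\}\ge0$. By \eqref{eq:entropy} and Jensen's inequality, $\E Z_2\le3sr$.

These bounds give
\[
n\pi_a\rho_a\le CK\log n+\zeta_a,\qquad\zeta_a\ge0,\qquad\sum_a\zeta_a\le C(L(x)+Z_2).
\]
The sum $\rho(w,\tilde P)$ has $2|S(w)|\le6L(w)/D$ terms, and $\rho_a$ occurs in it at most $8\epsilon n\pi_a$ times. As $K\log n\le\epsilon sD$, this proves \eqref{eq:rho}.

In the plain version, all possible tables of frequencies lie in a fixed set of at most $n^{4K^2}\le s^{4/\delta}$ tables, so \eqref{eq:master} applies. In the parity version, split $S(w)$ into odd and even nodes. Apply the conditional form of Lemma \ref{lem:inter} to each part, with $\mathcal F_x$ the single table computed from the other parity. This gives \eqref{eq:master} with $\eta/4$ in place of $\eta/8$, and with one term $C\rho+Z_1$ for each parity. In either case \eqref{eq:rho} yields the conclusion of Lemma \ref{lem:key} for small $\epsilon$, and the proof of Theorem \ref{thm:main} applies unchanged.
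\end{proof}

For Theorem \ref{thm:full}, we build the initial labeling by resolving the separations $H(a,b)$ one scale at a time. From now on constants may depend on $K$, $\pi_0$ and $c_0$. We condition on $g\in\mathcal G$, and use $\tau=9$ until the final call of \textsf{SelfClust}. The function $\sqrt H$ satisfies the triangle inequality, and
\begin{equation}\label{eq:entry}
h^2(P_{ak},P_{bl})\le2\big(H(a,b)+H(k,l)\big)/s .
\end{equation}

\begin{lemma}[Resolving one scale]\label{lem:scale}
For every $\theta>0$ there are $\beta_0$ and a polynomial time procedure with input $(A,P,x,\beta)$ such that, outside an event of probability $e^{-n}$ for $A$, the following holds. For every power of two $\beta\in[\beta_0,4n]$ and every $x$ with $L(x)\le n\beta$, the procedure returns a list containing some $y$ with $L(y)\le\theta n\beta$, except with probability $n^{-20}$ over its own randomness.
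\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:full}]
For a candidate $i=(x,\tilde P)\in[K]^n\times\mathcal F$, let $p^i_{uv}=\tilde p_{x_ux_v}$ and $\mathcal L_i=\sum_{u\ne v}h^2(p^i_{uv},p_{g_ug_v})$. We need two facts.

First, we can select from any list. Put $\Psi(i,j)=\sum_{u<v}\varphi(p^i_{uv},p^j_{uv})(A_{uv})$. By Lemma \ref{lem:clip}(c) and a union bound, with probability at least $1-e^{-n}$ all pairs of candidates satisfy $\Psi(i,j)\le-\mathcal L_i/8+C(\mathcal L_j+n)$. Select the member $\hat\jmath$ of the list that minimizes $\max_i\Psi(i,\hat\jmath)$, with $i$ ranging over the list. For every listed $j$,
\[
\mathcal L_{\hat\jmath}/8-C(\mathcal L_j+n)\le\Psi(j,\hat\jmath)\le\max_i\Psi(i,j)\le C(\mathcal L_j+n).
\]
Hence $\mathcal L_{\hat\jmath}\le C(\min_j\mathcal L_j+n)$. This is the selection rule of \citet{BBS}.

Second, the two losses are comparable. By \eqref{eq:entry}, $\mathcal L_{(x,P)}\le CL(x)$. Conversely, for any $\tilde P$ there is a map $\sigma:[K]\to[K]$ with $L(\sigma\circ x)\le16\mathcal L_{(x,\tilde P)}$. To see this, let $l_u$ be the contribution of row $u$ to $\mathcal L$. If $x_u=x_{u'}$, the triangle inequality gives $H(g_u,g_{u'})/4\le2(l_u+l_{u'})$. Let $\sigma$ send each class to the true label of its member with the smallest $l_u$.

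Start with any $x$, and with a power of two $\beta\in[2n,4n]$. We maintain the property that $L(\sigma\circ x)\le n\beta$ for some $\sigma$. Run the procedure of Lemma \ref{lem:scale} on $(A,\tilde P,\sigma\circ x,\beta)$ for all $\sigma$ and all $\tilde P\in\mathcal F$. Pair each output with its table, select a candidate, and let $x$ be its labeling. The selected candidate has $\mathcal L\le C(\theta n\beta+n)$. If $\theta$ is small and $\beta_0$ is large, the property now holds with $\beta/2$. Halve $\beta$ and repeat while $\beta\ge\beta_0$. With probability at least $1-n^{-10}$, the last candidate $(x,\tilde P)$ has $\mathcal L\le Cn$.

By \eqref{eq:H}, $\sigma\circ x$ then has at most $Cn/D$ errors. If $r_0$ is small, $\sigma$ must be a permutation, and $\sigma\circ x$ is $\epsilon$-close to $g$. Relabel so that $\sigma$ is the identity. Every pair of communities contains order $n^2$ correctly labeled pairs of nodes, so $\rho_a\le C$ for all $a$. Hence $\rho(w,\tilde P)\le CL(w)/D$.

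Run \textsf{SelfClust} from $x$, with this table and the class proportions of $x$. After decreasing $\delta$ if necessary, there are at most $s^{4/\delta}$ relabeled tables from $\mathcal F$. So \eqref{eq:master} applies, and for large $D$ it gives the conclusion of Lemma \ref{lem:key}. The proof of Theorem \ref{thm:main} completes the argument.

For binary edges, let $\mathcal F$ consist of the matrices whose entries are multiples of $n^{-10}$. Rounding $B$ changes the law of $(A,g)$ by at most $n^{-8}$ in total variation. It therefore changes $N$, and the risk of any estimator, by at most $n^{-7}=o(sr)$. Apply the result to the rounded model, with $\delta/2$ in place of $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
We choose small constants $\gamma\le\pi_0/12$ and $\theta_1$ in Step 2, and choose $\beta_0$ last.

\emph{Step 1: a list containing some $z$ with $H(z_v,g_v)\le\theta_1\beta$ for all but $4\gamma n$ nodes.} In this step constants may depend on $\gamma$. Put $\omega_u=1+H(x_u,g_u)/\beta$, so that $\sum_u\omega_u\le2n$. Let $\mathcal V_a=\{u:H(x_u,a)\le\beta/\gamma\}$. All but $\gamma n$ nodes $u$ lie in $\mathcal V_{g_u}$.

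For each triple $(a,b,k)$ with $H(a,b)\le4\beta/\gamma$, define an $n\times n$ matrix $F$ by
\[
F_{uv}=\varphi(p_{bk},p_{ak})(A_{uv})\,\one\{u\in\mathcal V_a,\ v\in\mathcal V_k,\ u\ne v\}.
\]
Let $M_{uv}=\int\varphi(p_{bk},p_{ak})\,dP_{g_ug_v}$ on $\mathcal V_a\times\mathcal V_k$, and $M_{uv}=0$ elsewhere. By \eqref{eq:entry} and Lemma \ref{lem:clip}(a) with $p'=p$,
\[
|M_{uv}|+\E F_{uv}^2\le C_1(\omega_u+\omega_v)\beta/n .
\]
Write $\|X\|_\square=\max\{y^\top Xy':y,y'\in\{\pm1\}^n\}$. Apply Bernstein's inequality and a union bound over $y$, $y'$, $x$, $\beta$ and the triples. With probability at least $1-e^{-2n}$, every such matrix satisfies $\|F-M\|_\square\le C_2n\sqrt\beta$.

Let $\|X\|_{\rm G}=\max\sum_{u,v}X_{uv}\langle y_u,y'_v\rangle$ over unit vectors $y_u,y'_v$. This norm is computable by semidefinite programming, and Grothendieck's inequality gives $\|X\|_\square\le\|X\|_{\rm G}\le2\|X\|_\square$ \citep[see][]{AN}. Find $\hat\omega\ge0$, and a matrix $\hat M$ for each triple, such that
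\[
\sum_u\hat\omega_u\le2n,\qquad|\hat M_{uv}|\le C_1(\hat\omega_u+\hat\omega_v)\beta/n,\qquad\|F-\hat M\|_{\rm G}\le2C_2n\sqrt\beta .
\]
This convex program is feasible, as $(\omega,M)$ solves it. On other inputs, if it is infeasible, return the empty list.

Let $\mathcal U=\{u:\hat\omega_u\le1/\gamma\}$, which omits at most $2\gamma n$ nodes. For the analysis, let $\mathcal U'=\{u\in\mathcal U:\omega_u\le\beta^{0.1}\}$, which omits at most $2n\beta^{-0.1}$ more. A subscript $\mathcal U$ or $\mathcal U'$ sets all other rows and columns to zero. Every $n\times n$ matrix satisfies
\[
\|X\|_{\rm op}^4\le\operatorname{tr}\big((XX^\top)^2\big)\le n^2\max_{u,v}|X_{uv}|^3\,\|X\|_\square .
\]
Hence $\|(\hat M-M)_{\mathcal U'}\|_{\rm op}\le C\beta^{0.95}$. Counting entries gives $\|\hat M_{\mathcal U}-\hat M_{\mathcal U'}\|_{\rm F}\le C\beta^{0.95}$. Since $M_{\mathcal U'}$ has rank at most $K$, the best rank-$K$ approximation $\tilde M$ of $\hat M_{\mathcal U}$ satisfies $\|\tilde M-M_{\mathcal U'}\|_{\rm F}\le C\beta^{0.95}$.

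Put $d=\beta^{0.96}/\sqrt n$. Call $u$ \emph{good} if $u\in\mathcal U'\cap\mathcal V_{g_u}$ and, for every triple, row $u$ of $\tilde M$ is within Euclidean distance $d$ of row $u$ of $M_{\mathcal U'}$. At most $3\gamma n+Cn\beta^{-0.02}\le4\gamma n$ nodes are not good. So each community has at least $\pi_0n/3$ good nodes.

For each choice of nodes $u_1,\dots,u_K$, form a labeling $z$ as follows. Let $z_u$ be any $a$ such that $u\in\mathcal V_a$ and, for all triples beginning with $a$, rows $u$ and $u_a$ of $\tilde M$ are within distance $2d$. If there is no such $a$, choose $z_u$ arbitrarily.

Suppose each $u_a$ is a good node of community $a$, and let $u$ be good with $g_u=b$. Then $b$ qualifies. If another label $a$ qualifies, then $u\in\mathcal V_a\cap\mathcal V_b$, so $H(a,b)\le4\beta/\gamma$. Choose $k$ with $h^2(P_{ak},P_{bk})\ge H(a,b)/n$. By Lemma \ref{lem:clip}(b) and Jensen's inequality, $\int\varphi(p',p)\,p\le-h^2(p,p')/2$ for any densities. Using this in both directions, for the triple $(a,b,k)$ and every good $v$ in community $k$,
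\[
M_{uv}-M_{u_av}\ge h^2(P_{ak},P_{bk})\ge H(a,b)/n .
\]
Thus $H(a,b)\sqrt{\pi_0/(3n)}\le4d$, which gives $H(a,b)\le\theta_1\beta$ when $\beta_0$ is large.

\emph{Step 2: repairing the remaining nodes.} In this step constants do not depend on $\gamma$. From each listed $z$, run \textsf{SelfClust} with the table $P$, uniform $\tilde\pi$, and capacities $\lfloor4\gamma n\rfloor$. For the $z$ found in Step 1, let $g'$ agree with $z$ on good nodes and with $g$ elsewhere. Then $g'$ is feasible and $L(g')\le\theta_1n\beta$. Every feasible $y$ differs from $g'$ on a set $S$ of at most $8K\gamma n$ nodes.

Let $x'$ be any labeling. For $v\in S$ and $u\ne v$, apply Lemma \ref{lem:clip}(c) with $p=p_{g_vg_u}$, $q'=p_{y_vx'_u}$ and $q=p_{g'_vx'_u}$. By \eqref{eq:entry} and the triangle inequality,
\begin{align*}
\sum_{u\ne v}h^2(p,q)&\le C\big(H(g_v,g'_v)+L(x')/n\big),\\
\sum_{u\ne v}h^2(p,q')&\ge H(g_v,y_v)/8-CL(x')/n .
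\end{align*}
Treat $u<v$ and $u>v$ separately, and take a union bound over all $K^{3n}$ triples $(y,g',x')$. The nodes outside $S$ contribute at most $L(g')$ to $L(y)$. So with probability at least $1-e^{-2n}$, all triples with $|S|\le8K\gamma n$ satisfy
\[
\sum_vT_v(y_v,g'_v\mid x')\le-L(y)/32+C\big(L(g')+\gamma L(x')+n\big).
\]
Choose $\gamma$ with $32C\gamma\le1/2$. Step 3 of Algorithm 1, with $w=g'$, gives
\[
\E[L(x^{t+1})\mid x^t]\le L(x^t)/2+C(\theta_1n\beta+n).
\]
For small $\theta_1$ and large $\beta_0$, the output has expected loss at most $\theta n\beta/2$. It therefore has loss at most $\theta n\beta$ with probability at least $1/2$. Repeat each run $\lceil20\log_2n\rceil$ times, and list all the outputs.
\end{proof}

\end{document}
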